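# Optimal Single-Row Placement with Free Sites under Local Reordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Clumping Algorithm of Kahng, Tucker and Zelikovsky minimizes the wirelength of a cell row with free sites when the order and orientations of the cells are given. We minimize wirelength jointly over positions, orientations, and all orders in which the rank of each cell changes by at most $d$. Cells may slide any distance. Direct dynamic programming takes quadratic time even for $d=1$. For $n$ cells, $m$ unit-weight nets, integer coordinates and fixed $d$, we give two exact deterministic algorithms: (i) an $O(n\log n)$ algorithm when the width of a cell and the number of nets on a cell are bounded, as in a fixed cell library, and (ii) an $O((n+m)^{3/2}\log^3(n+m))$ algorithm that needs neither bound. Both times exclude one scan of the pin list, and both depend on $d$ through a factor $2^{O(d)}$.

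## 1 Introduction

Single-row optimization is a basic step in detailed placement. The cells of one row are moved, with all other rows held fixed, to minimize the total horizontal span of the nets. Kahng, Tucker and Zelikovsky [10] proved that their Clumping Algorithm is optimal for a *fixed* cell order, and stated an $O(m\log m)$ bound. Brenner and Vygen [3] revisited its analysis and implementation. The same convex chain problem arises in scheduling [6] and isotonic regression [16]. It can be solved in $O(n\log\log n)$ time when each cost function has $O(1)$ breakpoints [12].

Changing the order destroys convexity. In [10], the order is improved by a separate swapping heuristic, and flipping is mentioned but not treated. Other placers search small windows exhaustively [4, 14]. The work closest to ours combines local reordering with the choice of sites in one dynamic program [7, 13]. Such programs keep a table entry for each cell and each site it may occupy, and they are made fast by capping displacement. Without a cap, a row with $\Theta(n)$ free sites needs $\Theta(n^2)$ entries. One can propagate nonconvex piecewise linear functions instead of tables [9, 12, 17], but the resulting bounds are at least quadratic as well.

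In this work, we extend the optimality guarantee of [10] from one order to an exponentially large family of orders. Call an order *$d$-local* if it changes the rank of each cell by at most $d$. For $d=1$, this allows any set of disjoint adjacent swaps. Our results, for integer data and after one scan of the pin list, are as follows.

- Suppose each cell has width at most $W$ and meets nets of total weight at most $\Delta$. We find the best placement over all $d$-local orders and all orientations in $2^{O(d)}W\Delta^3n\log(2nW\Delta)$ time (Theorem 1). This is $O(n\log n)$ for a fixed library, unit weights and fixed $d$.
- For arbitrary cells, we find it in $2^{O(d)}M^{3/2}\log^3M$ time, where $M$ is $n$ plus the total net weight (Theorem 2). For the unweighted objective of [10], $M=n+m$.

We know of no earlier subquadratic exact algorithm, even for $d=1$ and a fixed library.

Section 2 states the problem. Section 3 expresses wirelength as a path cost, and Section 4 gives the quadratic dynamic program. Section 5 uses the fixed-order problem to assign prices to free sites. Sections 6 and 7 present the two algorithms, and Section 8 lists open questions.

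## 2 Notation and Problem Statement

The row $[0,k]$ contains movable cells $C_1,\dots,C_n$ of positive integer widths $w_i$. Cells are placed at integer positions without overlap. Each cell has one or two permitted *orientations*. An orientation puts each pin of $C_i$ at an integer distance in $[0,w_i]$ from the left edge of the cell. Fixed pins have integer coordinates.

- We write $[t]=\{i:1\le i\le\min(t,n)\}$ and $w(S)=\sum_{i\in S}w_i$.
- The number of free sites is $U=k-w([n])\ge0$.
- Each of the $m\geq1$ nets $N$ has a positive integer weight $\omega(N)$ and a nonempty set $V(N)\subseteq[n]$ of movable cells.
- The extreme fixed pins of $N$ are at $f_l(N)$ and $f_r(N)$. If there are none, then $f_l=+\infty$ and $f_r=-\infty$. The extreme movable pins are at $m_l(N)$ and $m_r(N)$.
- An *order* $\pi$ makes $C_{\pi(t)}$ the $t$-th cell from the left. It is *$d$-local* if $|\pi(t)-t|\le d$ for all $t$.
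- The *offset* $x_t$ is the number of free sites to the left of the $t$-th cell. The legal placements of any given order correspond to the integer sequences $0\le x_1\le\dots\le x_n\le U$.

**The Local Reordering Problem.** Given $d\ge1$, choose a $d$-local order, orientations and offsets that minimize

$$\sum_N\omega(N)\bigl(\max\{f_r(N),m_r(N)\}-\min\{f_l(N),m_l(N)\}\bigr).$$

Arithmetic operations and comparisons have unit cost. All time bounds omit an initial linear scan of the pin list. The notation $O_d(\cdot)$ hides a factor $2^{O(d)}$.

## 3 Cost Contribution of a Placement Step

We represent local orders by a layered graph, as Balas and Simonetti [2] did for tours. The nodes of *layer* $t$, for $0\le t\le n$, are the sets $S$ with

$$|S|=t,\qquad [t-d]\subseteq S\subseteq[t+d].$$

A layer has at most $K=\binom{2d}{d}$ nodes. The arcs of *step* $t$ join a node $S$ of layer $t-1$ to a node $S\cup\{i\}$ of layer $t$, with one arc for each orientation of $C_i$. The paths from $\emptyset$ to $[n]$ are exactly the $d$-local orders with orientations. Every node is reachable from $\emptyset$, by adding its elements in increasing order.

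Split the cost of each net into a *left term* $\omega\max\{-f_l,-m_l\}$ and a *right term* $\omega\max\{f_r,m_r\}$. The *home* $a(j)$ of a term $j$ is $\min V(N)$ for a left term and $\max V(N)$ for a right term.

Let $J(S)$ consist of the left terms with $V(N)\cap S\neq\emptyset$ and the right terms with $V(N)\subseteq S$. Then $J$ is monotone under inclusion, and $J([t])=\{j:a(j)\le t\}$. Hence a node $S$ of layer $t$ satisfies

$$\{j:a(j)\le t-d\}\subseteq J(S)\subseteq\{j:a(j)\le t+d\}.\tag{1}$$

An arc $e=(S,S')$ *pays* the terms in $J(S')\setminus J(S)$. Each path from $\emptyset$ to $[n]$ pays each term once. By (1), a term paid in step $t$ has $|a(j)-t|\le d$.

Pins lie within their cells. Therefore, if $e$ pays $j$, the extreme movable pin for $j$ is on the cell that $e$ places. When this cell has offset $x$, the term equals

$$h_{j,e}(x)=\omega\max\{-f_l,\,-x-\kappa\}\quad\text{or}\quad h_{j,e}(x)=\omega\max\{f_r,\,x+\kappa\},\tag{2}$$

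where $\kappa$ is $w(S)$ plus the distance of that pin from the left edge of the cell. Since $w(S)\le\kappa\le w(S')$, we have

$$w([a(j)-2d-1])\le\kappa\le w([a(j)+2d]).\tag{3}$$

The *arc cost* $c_e$ is the sum of $h_{j,e}$ over the terms that $e$ pays. It is convex and piecewise linear, with integer slopes and breakpoints. A path $e_1,\dots,e_n$ with offsets $x_1,\dots,x_n$ has wirelength $\sum_t c_{e_t}(x_t)$.

Whether and how an arc pays $j$ depends only on $w(S)$ and the cells whose indices are within $2d$ of $a(j)$. Thus all the functions (2) can be listed in $O_d(n+m)$ time.

## 4 Dynamic Programming over Orders

Let $X$ consist of $0$, $U$ and all breakpoints of arc costs in $[0,U]$. Then $|X|=O_d(m)$. A *clump* is a maximal run of consecutive arcs of a path that have the same offset.

**Lemma 1** *Some optimal placement has all its offsets in $X$.*

**Proof.** Take an optimal placement, and consider a clump whose offset is not in $X$. Its cost is affine between the neighboring points of $X$. Slide it in a direction that does not increase the cost, until it reaches a point of $X$ or another clump. This reduces the number of clumps outside $X$, so we can repeat until none remain. □

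For $x\in X$, let $F_S(x)$ be the least cost of a path from $\emptyset$ to $S$ with nondecreasing offsets in $X\cap[0,x]$. Each $F_S$ is finite and nonincreasing. We have $F_\emptyset=0$ and

$$F_{S'}(x)=\min_{e=(S,S')}\ \min_{z\in X,\ z\le x}\bigl(F_S(z)+c_e(z)\bigr).\tag{4}$$

The optimum is $F_{[n]}(U)$. Once $X$ is sorted, direct evaluation takes $O_d(m)$ time per step and $O_d(nm)$ time in total.

## 5 Exploiting Convexity

In this section and the next, each cell has width at most $W$ and meets nets of total weight at most $\Delta$. Put

$$D=(4d+1)W,\qquad \theta=4d\Delta,\qquad \partial h(y)=h(y)-h(y-1).$$

We will rewrite wirelength as a sum of step functions on the arcs and prices on the free sites. Apart from $D$ free sites per node, only prices between $-\theta$ and $3\theta$ will matter.

Let $h_j$ be the function (2) with $\kappa=w([a(j)+2d])$, defined on all integers. By (3), $h_{j,e}(x)=h_j(x-\delta)$ for some integer $\delta\in[0,D]$. Convexity gives

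$$\partial h_j(y-D)\le\partial h_{j,e}(y)\le\partial h_j(y).\tag{5}$$

The function $\partial h_j$ changes value at most once, so $\partial h_{j,e}$ and $\partial h_j$ differ at no more than $D$ integers. Define

$$H_S=\sum_{j\in J(S)}h_j,\qquad \varepsilon_e=c_e-(H_{S'}-H_S)\quad\text{for }e=(S,S').$$

An arc pays at most $2\Delta$ terms. Hence the integers split into at most $2\Delta D+1$ intervals on which $\varepsilon_e$ is constant.

Number the free sites $1,\dots,U$ from left to right, and let $g(y)$ be the number of cells to the left of free site $y$. Thus $g(y)=t$ exactly when $x_t<y\le x_{t+1}$, where $x_0=0$ and $x_{n+1}=U$. Offset sequences correspond bijectively to nondecreasing maps $g:\{1,\dots,U\}\to\{0,\dots,n\}$. For any functions $Q_0=0,Q_1,\dots,Q_n$, telescoping gives

$$\sum_{t=1}^n(Q_t-Q_{t-1})(x_t)=Q_n(U)-\sum_{y=1}^U\partial Q_{g(y)}(y).\tag{6}$$

Define the *price* of free site $y$ at node $S$ by

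$$r_S(y)=\max_{0\le t\le n}\partial H_{[t]}(y)-\partial H_S(y).$$

Consider a path with nodes $S_0,\dots,S_n$. Applying (6) with $Q_t=H_{S_t}$ shows that its wirelength differs from

$$\sum_{t=1}^n\varepsilon_{e_t}(x_t)+\sum_{y=1}^U r_{S_{g(y)}}(y)\tag{7}$$

by a constant that depends on neither the path nor the offsets. It therefore suffices to minimize (7).

The terms with a given home have total weight at most $2\Delta$. By (1), for $S$ in layer $t$, the sets $J(S)$ and $J([t])$ differ in terms of total weight at most $\theta$. Consequently,

$$|\partial H_S-\partial H_{[t]}|\le\theta,\tag{8}$$

and $\partial H_S-\partial H_{[t]}$ changes value at most $\theta$ times.

Finally, set

$$L_t=\max_{t'\le t}\bigl(\partial H_{[t']}-\partial H_{[t]}\bigr),\qquad R_t=\max_{t'\ge t}\bigl(\partial H_{[t']}-\partial H_{[t]}\bigr).$$

These functions take nonnegative integer values, and $r_{[t]}=\max\{L_t,R_t\}$. Since each $h_j$ is convex, $L_t$ is nonincreasing and $R_t$ is nondecreasing. Hence

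$$\Lambda_t=\{y\in\{1,\dots,U\}:\ L_t(y)\le2\theta,\ \ R_t(y-D)\le2\theta\}$$

is an interval, possibly empty. The proof of the next lemma begins with the standard threshold argument for convex costs (cf. [8]).

**Lemma 2** *In every optimal placement, $y\in\Lambda_{g(y)}$ for each free site $y$.*

**Proof.** Fix the path of the placement and let $Q_t=c_{e_1}+\dots+c_{e_t}$. Let $g^*(y)$ be the largest $t$ that maximizes $\partial Q_t(y)$. For $t'<t$, the function $\partial Q_t-\partial Q_{t'}$ is nondecreasing. Thus $g^*$ is nondecreasing, and it defines legal offsets. It maximizes every summand in the sum over $y$ in (6). By optimality, $g$ must do the same.

Let $t=g(y)$. For $t'<t$, inequality (5) gives

$$0\le\partial(Q_t-Q_{t'})(y)\le\partial(H_{S_t}-H_{S_{t'}})(y).$$

Applying (8) to both nodes gives $L_t(y)\le2\theta$. For $t'>t$, we have

$$0\ge\partial(Q_{t'}-Q_t)(y)\ge\partial(H_{S_{t'}}-H_{S_t})(y-D),$$

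and (8) gives $R_t(y-D)\le2\theta$. □

The intervals $\Lambda_t$ can be long, but the prices on them have short descriptions.

**Lemma 3** *For each node $S$ of layer $t$, the interval $\Lambda_t$ splits into $O(\theta)$ intervals on which $r_S$ is an integer constant in $[-\theta,3\theta]$, followed by at most $D$ single sites. All these lists, with their prices, can be computed in $O_d(W\Delta n\log(2nW\Delta))$ time.*

**Proof.** Since $R_t$ is nondecreasing, at most $D$ sites satisfy $R_t(y-D)\le2\theta<R_t(y)$. Those in $\Lambda_t$ come last, and we list them singly. On the rest of $\Lambda_t$, both $L_t$ and $R_t$ are monotone with values in $\{0,\dots,2\theta\}$. There $r_{[t]}$ changes value at most $4\theta$ times. The first claim now follows from (8) and the remark after it.

For the computation, let $b_t=\sum_{a(j)=t}\partial h_j$. Then

$$L_0=R_n=0,\qquad L_t=\max\{0,L_{t-1}-b_t\},\qquad R_{t-1}=\max\{0,R_t+b_t\}.$$

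These are the usual slope recurrences for a fixed order [6, 16]. Represent the current monotone function by its smallest value and a search tree of its jumps. Each term inserts at most one jump. Truncation at zero deletes jumps from the low end and shortens at most one more. Thus each pass uses $O(n+m)$ tree operations.

At each $t$, read off the parts of $L_t$ and $R_t$ with value at most $2\theta$, and the next $D$ values of $R_t$. This takes $O(\theta+D)$ tree operations. For each $S$ in layer $t$, merge the result with the at most $\theta$ terms in which $J(S)$ and $J([t])$ differ. Since $m\le\Delta n$, the time bound follows. □

## 6 Pricing Algorithm

To minimize (7), we must take pointwise minima of functions and insert runs of free sites at a constant price. We do both without visiting every offset. The structure is a segment tree with deferred updates. Its updates remain small under composition because only a few prices occur.

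Write $(B\otimes\eta)_i=\min_{i'}(B_{ii'}+\eta_{i'})$ for the min-plus product. Entries may be $\infty$. Minima of vectors, and additions of scalars to vectors, are componentwise.

**Lemma 4** *Let $Z$ be a sorted finite set of integers, and let $\mathcal R$ be a set of $\rho\geq1$ integers. After $O(q^2\rho|Z|)$ preprocessing, functions $G_1,\dots,G_q:Z\to\mathbb Z\cup\{\infty\}$ can be maintained under the following operations in $O(q^3\rho^2\log(2|Z|))$ time each. Here $G=(G_1,\dots,G_q)$, $I$ is an interval of $Z$, and $r\in\mathcal R$.*

- *MIX: given a $q\times q$ matrix $B$, replace $G(x)$ by $B\otimes G(x)$ for all $x\in I$.*
- *SLIDE: replace $G_i(x)$ by $\min_{z\in I,\,z\le x}\bigl(G_i(z)+r(x-z)\bigr)$ for all $x\in I$.*
- *Read or overwrite one value $G_i(x)$.*
- *Find a point $z\in I$ that minimizes $G_i(z)-rz$.*

**Proof.** For an interval $I$ with least element $a$ and greatest element $b$, define

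$$(\sigma_rG)(x)=\min_{z\in I,\,z\le x}\bigl(G(z)+r(x-z)\bigr),\qquad \mu_r(G)=\min_{z\in I}\bigl(G(z)-rz\bigr).$$

The vectors $\mu_r(G)$, $r\in\mathcal R$, form the *summary* of $I$. An *update* on $I$ is a map that replaces $G(x)$ by

$$\min\Bigl\{B\otimes G(x),\ \ \min_{r\in\mathcal R}B_r\otimes(\sigma_rG)(x),\ \ \min_{r\in\mathcal R}(\eta_r+rx)\Bigr\},\tag{9}$$

for constant matrices $B,B_r$ and constant vectors $\eta_r$.

Both $\sigma_r$ and $\mu_r$ commute with pointwise minima and with constant min-plus matrices. Moreover,

$$\begin{aligned}
\sigma_r\sigma_s&=\sigma_{\min\{r,s\}},\\
\sigma_r(\eta+sx)&=\min\{\eta+sx,\ \eta+(s-r)a+rx\},\\
\mu_s(\sigma_rG)&=\min\{\mu_s(G),\ \mu_r(G)+(r-s)b\},\\
\mu_s(\eta+rx)&=\eta+\min\{(r-s)a,\ (r-s)b\}.
\end{aligned}$$

Each identity holds because an affine function on an interval is least at an endpoint. By the first two, the composition of two updates is an update. By the last two, the summary after an update is determined by the update and the old summary. Both can be computed in $O(q^3\rho^2)$ time.

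Now split $I$ into a left part $I'$ and a right part $I''$. On $I'$ we have $\sigma_r^I=\sigma_r^{I'}$. For $x\in I''$,

$$(\sigma^I_rG)(x)=\min\bigl\{(\sigma_r^{I''}G)(x),\ \mu_r^{I'}(G)+rx\bigr\}.\tag{10}$$

Thus an update on $I$ splits into updates on $I'$ and $I''$. The second is computed from the summary of $I'$ before that summary is changed.

Build a balanced binary tree on $Z$. Each tree node stores a summary and a deferred update. The update has been applied to the node's own summary but not to its children. Before descending from a node, split its update and pass the parts to the children. On returning, set its summary to the minimum of theirs.

For MIX or SLIDE, cover $I$ by $O(\log(2|Z|))$ disjoint tree nodes and apply an update to each. For SLIDE, go from left to right and carry the least old value of the $i$-th component of $\mu_r$, as in (10). At a leaf, the summary determines $G(x)$, which gives reading and overwriting. To find a minimizer, choose the best covering node and descend along the summaries. Each operation visits $O(\log(2|Z|))$ tree nodes. □

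We use $\mathcal R=\{-\theta,\dots,3\theta\}$ and $q=2K$. This provides a function $G_S$ for each node in two consecutive layers.

**Pricing Algorithm**

```
1. Compute the step functions eps_e and the lists of Lemma 3.
   Let Z consist of X and the ends a, b of each listed interval (a,b].
   // a single site y counts as (y-1,y]
2. For the empty set S, set G_S(0) = 0 and G_S = infinity elsewhere.
   Apply FILL(S).
3. For t = 1,...,n
     set the functions of layer t to infinity                 // MIX
     for each arc e = (S,S') of step t
       for each interval I on which eps_e is constant
         G_S' <- min(G_S', G_S + eps_e) on I                  // MIX
     apply FILL(S') to each node S' of layer t
4. Trace back from G_[n](U) and output the placement.

Procedure FILL(S)
   Go through the list of S from left to right.
     At an interval (a,b] of price r, SLIDE G_S on [a,b] with r.
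     At a single site y, G_S(y) <- min(G_S(y), G_S(y-1) + r_S(y)).
```

**Theorem 1** *Suppose each cell has width at most $W$ and meets nets of total weight at most $\Delta$. Then the Pricing Algorithm solves the Local Reordering Problem in $2^{O(d)}W\Delta^3n\log(2nW\Delta)$ time.*

**Proof.** Let $S$ be in layer $t$. Consecutive intervals in its list share an endpoint, and that endpoint lies in $Z$. Hence FILL($S$) replaces $G_S(x)$ by the minimum of

$$G_S(z)+\sum_{y=z+1}^{x}r_S(y)$$

over all $z\in Z$ with $z\le x$ and $\{z+1,\dots,x\}\subseteq\Lambda_t$.

By induction on $t$, the resulting $G_S(x)$ is the least cost, measured as in (7), of an arrangement of the cells of $S$ and the first $x$ free sites. Here the cells follow a path to $S$, all offsets lie in $Z$, and each free site $y$ satisfies $y\in\Lambda_{g(y)}$. For $S=[n]$ and $x=U$, these arrangements are legal placements. By Lemmas 1 and 2, they include an optimal one.

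Each arc needs $O(\Delta D)$ operations of Lemma 4, and each node needs $O(\theta+D)$. Thus both $|Z|$ and the number of operations are $O_d(W\Delta n)$. Each operation takes $O_d(\Delta^2\log(2nW\Delta))$ time.

For Step 4, log all memory writes and undo the operations in reverse order. Keep track of the single entry $G_S(x)$ from which the final value is derived. After undoing a MIX or a single-site step, at most $q$ reads identify the preceding entry. After undoing a SLIDE on $[a,b]$ that covers the entry, a minimizer query on $[a,x]$ identifies it. Writes made by these queries are undone at once. This recovers the arcs and offsets within the same time bound. □

## 7 Batching Algorithm for Arbitrary Cells

We now drop the bounds $W$ and $\Delta$ and return to recurrence (4). Let $M=n+\sum_N\omega(N)$ and $T=\lceil\sqrt M\rceil$. We will compute the full tables $F_S$ in only $O_d(\sqrt M)$ layers.

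The *load* of step $t$ is one plus the total weight of the terms with $|a(j)-t|\le d$. The loads sum to $O_d(M)$. A step is *heavy* if its load exceeds $T$, so there are $O_d(\sqrt M)$ heavy steps. Group the other steps greedily into $O_d(\sqrt M)$ *batches* of consecutive steps, each of load at most $2T$.

Fix a batch. It has $O_d(T)$ nodes and arcs. We write $u$ for a node of its first layer, $v$ for a node of its last layer, and $s$ for any of its nodes. Let $Y\subseteq X$ consist of $0$, $U$ and the breakpoints of its arc costs in $[0,U]$. Then $|Y|=O_d(T)$. A *slab* is an open interval between consecutive points of $Y$.

For real $x\in[0,U]$, let $A_{ss'}(x)$ be the least cost of a path from $s$ to $s'$ with all offsets equal to $x$. We put $A_{ss}=0$ and omit pairs joined by no path.

**Lemma 5** *Each $A_{ss'}$ has $O_d(T)$ linear pieces and is concave on every slab. All the functions $A_{us}$ and $A_{sv}$ can be computed in $O_d(T^2)$ time.*

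**Proof.** Let $c$ be the sum of all arc costs in the batch. The cost of a path minus $c$ is concave, since it is the negative of a sum of arc costs. Its slopes are integers of absolute value $O_d(T)$. Both properties pass to the minimum $A_{ss'}-c$, which therefore has $O_d(T)$ pieces. As $c$ is affine on each slab, the first claim follows.

Compute the $A_{us}$ forward and the $A_{sv}$ backward through the batch. Each sum or minimum of two functions is a merge of lists of length $O_d(T)$. □

In the rest of this section, offsets range over $X$. Define

$$E_s(x)=\min_u\ \min_{z\le x}\bigl(F_u(z)+A_{us}(z)\bigr).$$

**Lemma 6** *For $x\in Y$, with $e$ ranging over the arcs of the batch,*

$$F_s(x)=\min\Bigl\{E_s(x),\ \min_{e=(s',s)}\ \min_{y\in Y,\,y\le x}\bigl(F_{s'}(y)+c_e(y)\bigr)\Bigr\}.\tag{11}$$

*For $x\in X$ in a slab with left end $y^-$,*

$$F_v(x)=\min_s\bigl(\min\{F_s(y^-),E_s(x)\}+A_{sv}(x)\bigr).\tag{12}$$

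**Proof.** Every candidate on a right-hand side is the cost of a feasible partial placement. It remains to show that some candidate is optimal.

Take a solution attaining the left-hand side, and divide its arcs within the batch into clumps. Suppose a clump other than the first has its offset outside $Y\cup\{x\}$. As in Lemma 1, slide it at no extra cost until it reaches $Y\cup\{x\}$ or another clump. By repeating this, we may assume that every clump after the first lies in $Y\cup\{x\}$.

Suppose $x\in Y$. If there is at most one clump, the cost is at least $E_s(x)$. Otherwise the last arc has its offset in $Y$. This proves (11).

For (12), let $s$ be the node at which the clump with offset $x$ starts, or let $s=v$ if there is no such clump. The part after $s$ costs at least $A_{sv}(x)$. If at most one clump of the batch precedes $s$, the part up to $s$ costs at least $E_s(x)$. Otherwise the last preceding clump lies in $Y$ and below $x$, so that part costs at least $F_s(y^-)$. □

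The difficult case in (12) is a single jump between two offsets in the same slab. We handle it geometrically, using two known results.

- The lower envelope of $\ell$ affine functions of two variables has size $O(\ell)$. It can be built in $O(\ell\log2\ell)$ time and then evaluated at any point in $O(\log2\ell)$ time [11, 15].
- All row minima of an $a\times b$ Monge matrix can be found with $O(a+b)$ operations and entry evaluations [1].

Matrix searching is a familiar tool for concave gap costs [5]. Our matrices need not be Monge, so we first divide the functions into suitable families.

**Lemma 7** *Let $Z$ be a set of $p\geq1$ numbers and let $F:Z\to\mathbb R$. Let $\Phi$ be the minimum of $\ell\geq1$ given functions $\varphi(z,x)=\alpha+\beta z+\gamma x$. The values*

$$\min_{z\in Z,\ z\le x}\bigl(F(z)+\Phi(z,x)\bigr),\qquad x\in Z,$$

*together with minimizers, can be computed in $O((p+\ell)\log^3(p+\ell))$ time.*

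**Proof.** The case $p=1$ is immediate. Otherwise, build the envelope over the triangle $\min Z\le z\le x\le\max Z$, and evaluate the pairs with $z=x$ directly. The closed two-dimensional regions of the envelope cover the triangle. Keep only their functions. For each such $\varphi$, let $lo(\varphi)$ be the least $x$ in its region, and let $hi(\varphi)$ be the greatest $z$ in its region.

Build a balanced binary tree on $Z$. Consider a tree node with extreme elements $a\le b$. Call $\varphi$ *long* for this node if $lo(\varphi)<a$ and $b<hi(\varphi)$. Call it *short* if $lo(\varphi)$ or $hi(\varphi)$ lies in $[a,b]$.

A pair $z<x$ is split between the children of one tree node. If the region of $\varphi$ contains $(z,x)$, then $lo(\varphi)\le b$ and $hi(\varphi)\ge a$ for that node. So $\varphi$ is long or short for it. It therefore suffices, at each tree node, to minimize over $z$ in the left child for every $x$ in the right child, using only the long and short functions.

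*Short functions.* Each function is short for $O(\log p)$ tree nodes. At such a node, minimize $F(z)+\beta z$ over the left child by binary search on the lower convex hull of its points $(z,F(z))$. This turns $\varphi$ into a line in $x$. Evaluate the lower envelope of these lines on the right child. The total time is $O((p+\ell)\log^2(p+\ell))$.

*Long functions.* Assign each function to the $O(\log p)$ maximal tree nodes for which it is long. Let $\varphi$ and $\varphi'$ be assigned to the same node. Both of their regions meet the quadrant $\{z<a,\ x<a\}$. The difference $\varphi-\varphi'$ is nonpositive on one region and nonnegative on the other, so it has a zero in this quadrant. Likewise, it has a zero in $\{z>b,\ x>b\}$. Hence $\beta-\beta'$ and $\gamma-\gamma'$ are not both positive.

Let $\Psi$ be the minimum of the functions assigned to the node. Take $z<z'$ and $x<x'$. Let $\varphi$ attain $\Psi(z,x)$ and let $\varphi'$ attain $\Psi(z',x')$. Evaluating these two functions at $(z,x')$ and $(z',x)$, in both possible ways, gives

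$$\Psi(z,x')+\Psi(z',x)\le\Psi(z,x)+\Psi(z',x')+\min\{(\gamma-\gamma')(x'-x),\ (\beta-\beta')(z'-z)\}.$$

The last term is nonpositive. So the matrix $F(z)+\Psi(z,x)$, with rows indexed by $x$, is Monge once the order of the $z$'s is reversed.

Build the envelope $\Psi$. At the node and at each of its internal descendants, find the row minima with $z$ in the left child and $x$ in the right child. Doing this for every assigned family covers every long function at every tree node. Each point of $Z$ takes part in $O(\log^2p)$ searches, and an entry costs $O(\log2\ell)$. The envelopes cost $O(\ell\log p\log2\ell)$ in total. □

For each node $s$ of the batch, cut $X$ into $O_d(T)$ intervals, called *$s$-runs*. Each point of $Y$ forms its own run. Every other run lies in one slab, and in one linear piece of each of the functions $A_{us}$ and $A_{sv}$. Lemma 5 makes this possible.

**Batching Algorithm**

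```
Process the steps from left to right. Apply (4) to each heavy step.
For each batch:
1. Compute the functions A_us, A_sv and the runs.
2. Compute E_s at the last point of every s-run.
3. Compute F_s on Y for all s, layer by layer, using (11).
4. For each s and each s-run I inside a slab, let y- be the left end
   of the slab and let x- be the point of X just before I. Record
   (a) for each v, the line  min(F_s(y-), E_s(x-)) + A_sv(x)  on I;
   (b) for each u and v, the affine function of (z,x) obtained by
       adding the linear pieces of A_us(z) and A_sv(x) that cover I.
5. For each v, evaluate the lower envelope of its lines (a) on X.
6. For each u, v and slab, apply Lemma 7 to F_u and the functions (b),
   with Z the points of X in that slab.
7. Outside Y, set F_v to the minimum of the results of Steps 5 and 6.
```

**Theorem 2** *For arbitrary integer widths and any number of nets per cell, the Batching Algorithm solves the Local Reordering Problem in $2^{O(d)}M^{3/2}\log^3M$ time, where $M=n+\sum_N\omega(N)$.*

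**Proof.** Suppose the tables $F_u$ are correct. Step 3 is correct by (11).

Now let $x$ lie in an $s$-run $I$ inside a slab. In the definition of $E_s(x)$, either $z\le x^-$ or $z\in I$. Step 5 covers the first case, together with the term $F_s(y^-)$ of (12). Step 6 covers the second case. Thus the computed value is at most $F_v(x)$.

Step 6 also uses the functions (b) outside the runs that produced them. This is safe, because a linear piece of a concave function lies on or above that function throughout the slab. For any $z\le x$ in the slab, we therefore have

$$F_u(z)+\varphi(z,x)\ge F_u(z)+A_{us}(z)+A_{sv}(x)\ge F_v(x).$$

The values from Step 5 are at least $F_v(x)$ by (12), since $E_s$ is nonincreasing. Hence Step 7 is correct.

We now bound the time for one batch. Recall that $|X|$ and $T^2$ are both $O_d(M)$.

- Steps 1, 3, 4 and 7 take $O_d(M)$ time.
- Step 2 takes running minima of $O_d(T^2)$ queries of the form $\min_{z\in I}(F_u(z)+\beta z)$. Store lower convex hulls of the points $(z,F_u(z))$ at the nodes of a balanced tree on $X$. This takes $O_d(M\log M)$ time, after which a query takes $O_d(\log^2M)$ time.
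- For Step 5, assign each line to the $O_d(\log M)$ tree nodes that cover its run. Build and evaluate one envelope of lines per tree node. This takes $O_d(M\log^2M)$ time.
- In Step 6, the slabs are disjoint and there are $O_d(T^2)$ functions in all. Lemma 7 gives $O_d(M\log^3M)$ time.

A heavy step takes $O_d(M)$ time. There are $O_d(\sqrt M)$ batches and heavy steps, which gives the stated bound.

To recover a placement, record the choice that attains each minimum and follow these choices back from $F_{[n]}(U)$. Within a batch, they specify individual arcs and at most two subpaths of constant offset. Each such subpath is recovered by one shortest-path computation at its known offset. □

## 8 Conclusions and Future Directions

For a fixed library and unit-weight nets, positions, orientations and a bounded amount of reordering can be optimized together in $O(n\log n)$ time. For arbitrary cells, unit-weight nets and fixed $d$, the time is still subquadratic in $n+m$. We have not implemented either algorithm, and their constants grow quickly with $d$.

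Several questions remain. We do not know whether the exponent $3/2$ in Theorem 2 can be reduced. Both algorithms rely on small integer slopes, so their bounds are polynomial in the values of the net weights rather than in their encoding length. A subquadratic bound independent of the weights would be useful in timing-driven placement. It would also be interesting to extend the method to cells that span several rows.

## References

[1] A. Aggarwal, M. M. Klawe, S. Moran, P. Shor and R. Wilber, "Geometric applications of a matrix-searching algorithm," *Algorithmica*, vol. 2, 1987.

[2] E. Balas and N. Simonetti, "Linear time dynamic-programming algorithms for new classes of restricted TSPs: a computational study," *INFORMS J. Computing*, vol. 13, 2001.

[3] U. Brenner and J. Vygen, "Faster optimal single-row placement with fixed ordering," in *Proc. Design, Automation and Test in Europe*, 2000.

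[4] A. E. Caldwell, A. B. Kahng and I. L. Markov, "Optimal partitioners and end-case placers for standard-cell layout," *IEEE Trans. Computer-Aided Design*, vol. 19, 2000.

[5] D. Eppstein, Z. Galil, R. Giancarlo and G. F. Italiano, "Sparse dynamic programming II: convex and concave cost functions," *J. ACM*, vol. 39, 1992.

[6] M. R. Garey, R. E. Tarjan and G. T. Wilfong, "One-processor scheduling with symmetric earliness and tardiness penalties," *Math. Oper. Res.*, vol. 13, 1988.

[7] C. Han, A. B. Kahng, L. Wang and B. Xu, "Enhanced optimal multi-row detailed placement for neighbor diffusion effect mitigation in sub-10nm VLSI," *IEEE Trans. Computer-Aided Design*, vol. 38, 2019.

[8] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, vol. 48, 2001.

[9] T. Ibaraki, S. Imahori, M. Kubo, T. Masuda, T. Uno and M. Yagiura, "Effective local search algorithms for routing and scheduling problems with general time-window constraints," *Transportation Science*, vol. 39, 2005.

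[10] A. B. Kahng, P. Tucker and A. Zelikovsky, "Optimization of linear placements for wirelength minimization with free sites," in *Proc. Asia and South Pacific Design Automation Conf.*, 1999.

[11] D. Kirkpatrick, "Optimal search in planar subdivisions," *SIAM J. Computing*, vol. 12, 1983.

[12] V. Kolmogorov, T. Pock and M. Rolínek, "Total variation on a tree," *SIAM J. Imaging Sciences*, vol. 9, 2016.

[13] Y. Lin, B. Yu, B. Xu and D. Z. Pan, "Triple patterning aware detailed placement toward zero cross-row middle-of-line conflict," *IEEE Trans. Computer-Aided Design*, vol. 36, 2017.

[14] M. Pan, N. Viswanathan and C. Chu, "An efficient and effective detailed placement algorithm," in *Proc. Int. Conf. Computer-Aided Design*, 2005.

[15] F. P. Preparata and S. J. Hong, "Convex hulls of finite sets of points in two and three dimensions," *Comm. ACM*, vol. 20, 1977.

[16] G. Rote, "Isotonic regression by dynamic programming," in *Proc. Symp. Simplicity in Algorithms*, 2019.

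[17] F. Sourd, "Dynasearch for the earliness-tardiness scheduling problem with release dates and setup constraints," *Oper. Res. Letters*, vol. 34, 2006.
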